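# A Janin–Walukiewicz Dichotomy for the Epistemic μ-Calculus under Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under synchronous perfect recall, the epistemic μ-calculus does not capture bisimulation-invariant monadic second-order logic (MSO) with the indistinguishability relation, nor does it subsume ATL with imperfect information. The known argument needs arbitrarily large information sets. We determine what happens when they are bounded. Consider one agent from whom the actions and at least one proposition are hidden. Prescribe an ω-regular set of observation sequences and, for each observation, a finite bound on the information sets. The bounds count histories in the case of MSO, and histories up to bisimilarity in the case of ATL and ATL\*. We prove that each of the two expressiveness properties holds if and only if the sequences that allow the agent to stay uncertain forever form a countable set. This condition is decidable. The negative half rests on a strengthening of the Gurevich–Shelah theorem: no MSO formula chooses one set from every unordered pair of subsets of the infinite binary tree.

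## 1 Introduction

The modal μ-calculus $L_\mu$ owes much of its standing to a theorem of Janin and Walukiewicz [15]: it expresses every bisimulation-invariant property definable in MSO. This explains why temporal logics, and strategic logics such as ATL [2], have fixpoint translations under perfect information.

Under imperfect information, the natural candidate for the same role is the epistemic μ-calculus $L_\mu^K$ [20]. The evidence so far is mostly against it. Bulling and Jamroga [7] showed that a related calculus misses ATL with imperfect information ($\mathrm{ATL}_i$) for memoryless agents. Other work translates model-checking instances after modifying the model [6], or settles for approximations [14]. Dima, Maubert and Pinchinat [9] proved that $L_\mu^K$ is equivalent to jumping tree automata. They deduced that it cannot express $\langle\!\langle a\rangle\!\rangle Fp$ under synchronous perfect recall, even for a blind agent. In [10] they turned to $\mathrm{MSO}^\sim$, which is MSO with the indistinguishability relation, and showed that the Janin–Walukiewicz theorem holds for bounded memory and fails for perfect recall.

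The proof in [9] is a pigeonhole argument. Against an automaton with $n$ states, it uses an information set with more than $2^n$ pairwise non-bisimilar histories. It therefore leaves open whether the calculus is defeated by perfect recall or only by size. Bounded information sets are a familiar restriction in games [18], and in the unfolding of a system with $n$ states every information set has at most $n$ histories up to bisimilarity.

We answer this question for one agent with synchronous perfect recall. A *regime* prescribes an ω-regular set of observation sequences and a finite bound for each observation. A sequence *allows lasting uncertainty* if almost all its letters have bound at least 2. We obtain three results.

First, suppose that only countably many sequences of the regime allow lasting uncertainty. If the bounds count histories, then $L_\mu^K$ is exactly the bisimulation-invariant fragment of $\mathrm{MSO}^\sim$. It also subsumes $\mathrm{ATL}_i^*$, even if the bounds only count histories up to bisimilarity (Theorem 4). For each fixed bound, this covers blind agents, games of finite but unbounded duration, and an observable form of recurring certainty [4]. To our knowledge, no Janin–Walukiewicz theorem for $L_\mu^K$ with perfect recall was known before.

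Second, no MSO formula over the binary tree chooses one set from every unordered pair of sets (Theorem 10). In particular, no linear order on the subsets of the tree is definable. This strengthens the theorem of Gurevich and Shelah [13] that MSO cannot choose an element from every nonempty set.

Third, we deduce that both parts of the first result fail in *every* other regime, provided the actions and one proposition are hidden (Theorem 12 and Corollary 14). With unrestricted binary observations, two histories per information set already defeat the Janin–Walukiewicz theorem, and three make $\langle\!\langle a\rangle\!\rangle Fp$ inexpressible. So $L_\mu^K$ has a second weakness, unrelated to size: it cannot break the symmetry between two different futures. For strategic ability, with bounds up to bisimilarity, these are the only two obstructions even if infinite bounds are allowed (Theorem 15).

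Section 2 gives the definitions. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists what remains open. Two routine proofs are in the appendices.

## 2 Preliminaries

Fix a finite set $AP$ of propositions. A *tree* is rooted, at most countably branching and without leaves, and its nodes are labelled by subsets of $AP$. It is *regular* if it is the unfolding of a finite graph. We write $\approx$ for ordinary bisimilarity, which refers only to labels and children.

A set $Obs\subseteq AP$ is observable, and the other propositions are *hidden*. Let $O=2^{Obs}$. The *observation* of a node is the observable part of its label. The word $\mathrm{obs}(x)\in O^+$ lists the observations from the root to $x$, inclusive. Synchronous perfect recall is the relation
$$x\sim y\iff \mathrm{obs}(x)=\mathrm{obs}(y).$$
Its classes $I_w=\{x:\mathrm{obs}(x)=w\}$ are the *information sets*. The words $\mathrm{obs}(x)$, for $x\in t$, form a tree $W_t$ under the prefix order.

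### 2.1 Epistemic μ-calculus and MSO

The formulas of $L_\mu^K$ are
$$\varphi::=p\mid X\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid K\varphi\mid\mu X.\varphi,$$
with $X$ positive under $\mu X$. Here $\Diamond$ quantifies existentially over children, and $K$ universally over the current information set. We put $\hat K=\neg K\neg$. A tree satisfies a sentence if its root does.

If $t\approx t'$, the relation "bisimilar and with the same observation word" is a bisimulation between $t$ and $t'$ for both the child relation and $\sim$. Hence sentences of $L_\mu^K$ are bisimulation invariant. They also translate into $\mathrm{MSO}^\sim$, that is, MSO with the labels, the child relation and $\sim$.

We use two classical facts [3, 11, 12]. The components of the least solution of a finite system of positive equations are definable by nested fixpoints. On trees in which siblings have distinct labels, every MSO sentence is effectively equivalent to a sentence of $L_\mu$.

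### 2.2 Alternating-time temporal logic with imperfect information

Some propositions are designated as *actions*. An *arena* is a tree whose root carries no action, whose other nodes carry exactly one, and in which indistinguishable nodes have the same available actions. An action is *available* at a node if some child carries it.

A *strategy* maps each $w\in W_t$ to an action available in $I_w$. A path *follows* a strategy $\sigma$ if the successor of each node $x$ on it carries $\sigma(\mathrm{obs}(x))$.

The state formulas of $\mathrm{ATL}_i^*$ are Boolean combinations of propositions and of formulas $\mathsf A\psi$ and $\langle\!\langle a\rangle\!\rangle\psi$, where $\psi$ is an LTL formula over state formulas. The formula $\mathsf A\psi$ holds at $x$ if all paths from $x$ satisfy $\psi$. The formula $\langle\!\langle a\rangle\!\rangle\psi$ holds at $x$ if, for some strategy, every path that starts at a node $y\sim x$ and follows the strategy satisfies $\psi$. The logic $\mathrm{ATL}_i$ is a fragment containing $\langle\!\langle a\rangle\!\rangle Fp$.

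### 2.3 Jumping tree automata

A *jumping automaton* is an alternating parity automaton with four kinds of moves. It can send a state to some child, to every child, to some node of the current information set, or to every such node. Acceptance is defined by the usual parity game between Eve and Adam. This game makes sense on any labelled graph with a relation $\sim$, and the set of nodes from which Eve wins in a given state is MSO-definable. A bisimulation between games that preserves owners, priorities and the winners of terminal positions also preserves the winner.

**Theorem 1 ([9]).** *Sentences of $L_\mu^K$ and jumping automata define the same sets of trees, with effective translations in both directions.*

### 2.4 Regimes

**Definition 2.** A *regime* is a pair $R=(P,b)$, where $P\subseteq O^\omega$ is ω-regular and $b:O\to\{1,2,\dots\}$. For a word $w$, let $b(w)$ be the bound of its last letter. Among the trees all of whose branches have their observation sequence in $P$,

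- $\mathsf{Hist}(R)$ contains those in which each $I_w$ has at most $b(w)$ nodes;
- $\mathsf{Bis}(R)$ contains those in which each $I_w$ meets at most $b(w)$ classes of $\approx$.

Let $P_k$ be the set of sequences of $P$ in which almost all letters have bound at least $k$.

Clearly $\mathsf{Hist}(R)\subseteq\mathsf{Bis}(R)$. The larger class contains the unfolding of every finite system whose runs are observed in $P$ and which has at most $b(o)$ states with observation $o$.

The next lemma is proved in Appendix A. For a deterministic automaton $\mathcal D$, we write $\mathcal D(w)$ for the state reached on $w$.

**Lemma 3.** *Let $\mathcal D$ be a complete deterministic parity automaton for $P$. For each $k$, exactly one of the following holds. One can decide which, and compute the witnesses.*

1. *There is a map $\mathrm{next}$ from states to $O$ such that every $\alpha\in P_k$ satisfies $\alpha_{i+1}=\mathrm{next}(\mathcal D(\alpha_1\cdots\alpha_i))$ for almost all $i$. In this case $P_k$ is countable.*
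2. *There are a word $u$ and nonempty words $v_0,v_1$ with different first letters such that $u\{v_0,v_1\}^\omega\subseteq P_k$. In this case $P_k$ is uncountable.*

## 3 Equivalence of epistemic μ-calculus and bisimulation-invariant MSO

**Theorem 4.** *Let $R=(P,b)$ be a regime with $P_2$ countable.*

1. *Every $\mathrm{MSO}^\sim$ sentence that is bisimulation invariant on $\mathsf{Hist}(R)$ is equivalent on $\mathsf{Hist}(R)$ to a sentence of $L_\mu^K$.*
2. *Every $\mathrm{ATL}_i^*$ formula is equivalent on the arenas of $\mathsf{Bis}(R)$ to a sentence of $L_\mu^K$.*

*Both translations are effective, given $R$.*

Let $n=\max b$. A *naming* is a map $\nu$ from nodes to $\{1,\dots,n\}$ such that, whenever $x\sim y$, we have $\nu(x)=\nu(y)$ if and only if $x\approx y$. The main task is to define a naming by $n$ sentences that do not depend on the tree. We do this first along one observation sequence and then on the whole tree. Both steps use well-founded recursion in the following form.

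**Lemma 5.** *Let $\theta_1,\dots,\theta_n$ be positive in their free variables $X_1,\dots,X_n$. There are sentences $\theta_1^*,\dots,\theta_n^*$ with the following property. Suppose the nodes of a model have ordinal ranks such that the truth of each $\theta_i$ at a node depends only on the values of the variables at nodes of smaller rank. Then the system $X_i=\theta_i$ has a unique solution, and the $\theta_i^*$ define it.*

*Proof.* Let the $\theta_i^*$ define the least solution. Any two solutions agree, by induction on the rank. ∎

In our applications the intended solution is a partition, and the variables occur only in tests "some successor of a given kind is in $X_j$". We make such a system positive by pushing negations down to the tests and rewriting a negated test as "every successor of this kind is in $\bigvee_{l\ne j}X_l$". The intended partition remains a solution, and each test still inspects the same nodes.

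### 3.1 Naming along one observation sequence

A *strip* is a labelled graph divided into a finite or infinite sequence of nonempty *levels*. Edges go from each level to the next, and every node outside the first level has a predecessor. Nodes may have no successor. The relation $\sim$ is "same level". The strip has *width at most $n$* if each level meets at most $n$ bisimilarity classes.

**Lemma 6.** *For every finite set of propositions and every $n$, there are $n$ sentences of $L_\mu^K$ that define a naming on all strips of width at most $n$.*

*Proof.* We use ordered partition refinement, as Otto does for a calculus with binary fixpoints [16]. With monadic fixpoints we cannot iterate the refinement indefinitely, so we arrange for $n$ rounds to suffice.

A *colouring* maps nodes to a fixed finite linearly ordered set. It is *definable* if each colour is defined by one sentence on all strips of width at most $n$. Bisimilar nodes of a level satisfy the same sentences, so a definable colouring uses at most $n$ colours per level.

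To *normalise* a colouring, replace each colour by its position among the colours present on the level. This preserves the partition of each level. It also preserves definability, because $\hat K$ tests which colours are present.

Let $\chi$ be definable, and put
$$\chi^+(x)=\bigl(\chi(x),\{\chi(y):y\text{ is a successor of }x\}\bigr).$$
A level is *unstable* for $\chi$ if $\chi^+$ uses more colours on it than $\chi$ does. The set $U(\chi)$ of unstable levels is definable. Let $L$ consist of the levels of $U(\chi)$, together with the levels that have no unstable level at or after them. The latter are defined by $\neg\mu X.(U(\chi)\vee\hat K\Diamond X)$, so $L$ is definable. Every level has a level of $L$ at or after it.

Define $\chi'$ by recursion on the distance to the next level of $L$:

- on a level of $L$, it is the normalisation of $\chi^+$;
- on any other level, it is the normalisation of $x\mapsto\bigl(\chi(x),\{\chi'(y):y\text{ is a successor of }x\}\bigr)$.

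By induction on this distance, $\chi'$ is constant on the bisimilarity classes of each level. Its values are therefore at most $n$, and it is definable by Lemma 5. It refines $\chi$ on every level, strictly on the levels of $U(\chi)$.

We claim that $U(\chi')\subseteq U(\chi)$. Levels outside $L$ are stable for $\chi'$ by construction. If a level is in $L\setminus U(\chi)$, then so is the next level, if there is one. On both, $\chi'$ induces the same partition as $\chi$. The level is thus stable for $\chi'$, which proves the claim.

Let $\chi_0$ be the labelling and $\chi_{j+1}=\chi_j'$. A level unstable for $\chi_n$ would be unstable for all of $\chi_0,\dots,\chi_{n-1}$. Then $\chi_n$ would use at least $n+1$ colours on it, which is impossible. So every level is stable for $\chi_n$. Since $\chi_n$ refines the labelling, "same level and same colour" is a bisimulation. Conversely, bisimilar nodes of a level have the same colour. Hence $\chi_n$ is a naming. ∎

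### 3.2 Naming the whole tree

Take $\mathcal D$ and $\mathrm{next}$ from Lemma 3 with $k=2$. Let $t^{\mathcal D}$ be $t$ with the state $\mathcal D(\mathrm{obs}(x))$ added to the label of each node $x$, and with $\sim$ unchanged. The added labels can be eliminated (Appendix B).

**Lemma 7.** *For every $L_\mu^K$ sentence $\varphi$ over the enlarged labels, one can compute an $L_\mu^K$ sentence $\varphi'$ over $AP$ such that $t\models\varphi'$ if and only if $t^{\mathcal D}\models\varphi$.*

**Proposition 8.** *If $P_2$ is countable, there are sentences $N_1,\dots,N_n$ of $L_\mu^K$ which, evaluated in $t^{\mathcal D}$, define a naming of $t$ for every $t\in\mathsf{Bis}(R)$.*

*Proof.* Let $t\in\mathsf{Bis}(R)$. We first check that every infinite branch $\alpha$ of $W_t$ lies in $P$. Each information set along $\alpha$ splits into finitely many bisimilarity classes. König's lemma gives classes $C_1,C_2,\dots$ along $\alpha$ such that some node of $C_i$ has a child in $C_{i+1}$. By bisimilarity, every node of $C_i$ has such a child. So $\alpha$ is observed on a branch of $t$.

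We now cut $W_t$ into paths, in the manner of the skeletons of thin trees [5]. Call $w\in W_t$ *open* if $b(w)\ge2$. Say that $wo$ *continues* $w$ if both are open and $o=\mathrm{next}(\mathcal D(w))$. The open words split into maximal chains of continuations, which we call *tracks*. Write $T'\prec T$ if the first word of the track $T'$ is a one-letter extension of a word of the track $T$.

The relation $\prec$ is well founded. Indeed, the first words of an infinite descending chain of tracks would lie on one branch $\alpha$ of $W_t$. Almost all prefixes of $\alpha$ would be open, so $\alpha\in P_2$. But $\alpha$ would deviate from $\mathrm{next}$ at every change of track, contrary to Lemma 3.

Put $\nu=1$ on the information sets that are not open; all nodes of such a set are bisimilar. On tracks, define $\nu$ by recursion along $\prec$. A child $y$ of a node $x$ on a track $T$ is *inner* if $\mathrm{obs}(y)$ continues $\mathrm{obs}(x)$, and *outer* otherwise. An outer child lies in a non-open information set or on a track $T'\prec T$, so it is already named.

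Turn $T$ into a strip. Its levels are the sets $I_w$ for $w\in T$, and its edges lead to inner children. Each node keeps its label. It also receives a new proposition $r_{o,j}$ whenever it has an outer child with observation $o$ and name $j$.

Two nodes of one level are bisimilar in this strip exactly when they are bisimilar in $t$. For one direction, bisimilar nodes of a level have matching children with equal observations. Matching children are both inner, or both outer with the same name. So ${\sim}\cap{\approx}$ is a bisimulation of the strip. For the other direction, outer children with the same observation word and name are bisimilar in $t$. So the union of $\approx$ with same-level bisimilarity in the strip is a bisimulation of $t$.

The strip therefore has width at most $n$. Lemma 6 supplies a naming of it, which we take as $\nu$ on $T$.

It remains to define $\nu$ by formulas. In $t^{\mathcal D}$, whether a child is inner is determined by its observation and the label of its parent. In the sentences of Lemma 6, restrict $\Diamond$ to inner children, and replace $r_{o,j}$ by "some outer child has observation $o$ and is in $X_j$". Use the resulting formulas on open information sets, and the constant name 1 elsewhere. Made positive as above, this is a system of equations solved by $\nu$.

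Both $K$ and the restricted $\Diamond$ stay within a track. So, under any valuation, the right-hand sides on a track depend on the variables only at its outer children. Lemma 5 applies, with rank 0 on the non-open information sets and positive ranks increasing along $\prec$ on the tracks. ∎

### 3.3 Proof of Theorem 4

A *graph over $W_t$* is a labelled graph with vertices in $W_t\times\{1,\dots,n\}$. The observation of $(w,i)$ is the last letter of $w$, and each edge goes from some $(w,i)$ to some $(wo,j)$. Such a graph is coded by finitely many propositions on $W_t$:

- $V_{i,\lambda}$ holds at $w$ if $(w,i)$ is a vertex with label $\lambda$;
- $E_{i,o,j}$ holds at $w$ if there is an edge from $(w,i)$ to $(wo,j)$.

A set of vertices is an $n$-tuple of subsets of $W_t$. Hence MSO on the graph, with the relation "same first component", translates into MSO on its code.

Let $\nu$ be the naming of Proposition 8, and let $G_t$ be the image of $t$ under $x\mapsto(\mathrm{obs}(x),\nu(x))$. This map is a bisimulation, and $G_t$ is a graph over $W_t$.

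**Claim.** *For every MSO sentence $\xi$ there is an $L_\mu^K$ sentence that holds in a tree $t\in\mathsf{Bis}(R)$ exactly when the code of $G_t$ satisfies $\xi$.*

Siblings in the code have different last observations, and therefore different labels. So $\xi$ is equivalent on codes to a sentence of $L_\mu$. In that sentence, substitute
$$V_{i,\lambda}\mapsto\hat K(N_i\wedge\lambda),\qquad E_{i,o,j}\mapsto\hat K\bigl(N_i\wedge\Diamond(o\wedge N_j)\bigr),\qquad \Diamond\mapsto\hat K\Diamond,$$
where $\lambda$ and $o$ stand for the corresponding propositional tests. Inverse image under $\mathrm{obs}$ commutes with complements and arbitrary unions, and it turns $\Diamond$ on $W_t$ into $\hat K\Diamond$ on $t$. By induction on formulas and fixpoint approximants, the new sentence defines in $t^{\mathcal D}$ the inverse image of the set defined by the old one. Lemma 7 now gives the claim.

For part 1, let $\varphi$ be invariant on $\mathsf{Hist}(R)$, and let $t\in\mathsf{Hist}(R)$. Let $\xi$ say that there is a graph $G'$ over $W_t$ such that:

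- $G'$ is a tree with at most $b(w)$ vertices over each $w$;
- the roots of $G'$ and $G_t$ are linked by a bisimulation that relates only vertices over the same word;
- $G'$ satisfies $\varphi$.

This is an MSO sentence, because the bisimulation is coded by $n^2$ subsets of $W_t$. If $t\models\varphi$, numbering the nodes of each information set makes $t$ itself a witness. Conversely, any witness belongs to $\mathsf{Hist}(R)$ and is bisimilar to $t$, so invariance gives $t\models\varphi$. The claim finishes part 1.

For part 2, the quotient map sends the paths from a node onto the paths from its image, and preserves labels and observation words. A strategy is a labelling of $W_t$ by actions. A path of $G_t$ is determined by its set of vertices, and LTL along it is expressible in MSO. By induction, the truth set of every state formula is therefore the inverse image of a set of vertices that is MSO-definable in the code, uniformly in $t$. Apply the claim again. Every step of the construction is effective. ∎

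**Corollary 9.** *For any finite bounds, both parts of Theorem 4 hold in each of these cases:*

1. *the agent is blind, so that $\mathrm{MSO}^\sim$ is MSO with the equal-level predicate;*
2. *$P=O^*o^\omega$ for some observation $o$;*
3. *$P=(O^*o)^\omega$ for some observation $o$ with $b(o)=1$.*

*Proof.* In the first two cases $P$ is countable. In the third, $P_2$ is empty. ∎

The first case shows that the blind counterexample of [9] cannot be realised with bounded information sets.

## 4 Undefinability of choice from pairs

In this section MSO is interpreted in $\{0,1\}^*$ with its two successor functions.

**Theorem 10.** *For every finite set of MSO formulas $\varphi(X,Y)$ there are disjoint nonempty regular sets $A,B\subseteq\{0,1\}^*$ such that $A\cup B$ is an antichain for the prefix order, and $\varphi(A,B)\leftrightarrow\varphi(B,A)$ holds for every formula in the set.*

We build a ring of $2m$ mutually recursive trees, in which exchanging $A$ and $B$ rotates the ring by half a turn. We then show that the types of these trees are generated by a deterministic system whose size does not depend on $m$. For suitable $m$, half a turn must preserve types.

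Two ingredients are borrowed. Iterating a context that contains the very tree being defined is the device of Carayol and Löding's proof of the Gurevich–Shelah theorem [8]. The descending idempotents are those used to reach minimal ideals in semigroup theory; see [1].

*Proof.* Represent a pair of disjoint sets as a full binary tree labelled by $+$, $-$ and a blank. Take a nondeterministic parity tree automaton that has, for each given formula, a state from which it accepts exactly the trees satisfying that formula. The *type* of a tree is the set of states from which it is accepted. Let $H$ be the set of all sets of states, and let $\bar t$ be $t$ with its signs exchanged. We seek a suitable tree $t$ with the same type as $\bar t$.

**Combs.** For a sequence of trees, $\mathrm{comb}(t_1t_2\cdots)$ is the tree that is blank on the branch $0^*$ and has $t_j$ at the node $0^{j-1}1$.

For $c_1c_2\cdots\in H^\omega$, let $\langle c_1c_2\cdots\rangle$ be the set of states that start an accepting run along the blank branch which sends a state of $c_j$ to the right at step $j$. If each $t_j$ has type $c_j$, this is the type of the comb.

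Each set $\{\gamma\in H^\omega:\langle\gamma\rangle=c\}$ is ω-regular. So there is a morphism $h$ from $H^*$ onto a finite monoid $S$ such that $\langle uv^\omega\rangle$ depends only on $h(u)$ and $h(v)$ [17]. We may assume that only the empty word is mapped to $1$.

**Idempotents.** Choose $\pi\ge1$ such that $s^\pi$ is idempotent for every $s\in S$. Let $E$ be the set of idempotents of $S$, partially ordered by $e'\le e$ if $ee'=e'e=e'$. For $c\in H$, define $\delta_c:E\to E$ by
$$\delta_c(e)=(e\,h(c)\,e)^\pi.$$
Then $\delta_c(e)\le e$. On words over any alphabet, define $Z(\varepsilon)=\varepsilon$ and $Z(wc)=(Z(w)\,c\,Z(w))^\pi$. For words over $H$ this gives
$$h(Z(c_1\cdots c_l))=\delta_{c_l}\circ\cdots\circ\delta_{c_1}(1).\tag{1}$$

For $e\in E\setminus\{1\}$, choose $v$ with $h(v)=e$, and put
$$F_e(c)=\langle v\,c\,v^\omega\rangle,\qquad [e]=\langle v^\omega\rangle.$$
Neither depends on the choice of $v$. We have
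$$\delta_c(e)=e\ \Longrightarrow\ F_e(c)=[e].\tag{2}$$
Indeed, let $g=vcv$. The premise says that $h(g^\pi)=h(v)$, so
$$\langle vcv^\omega\rangle=\langle gv^\omega\rangle=\langle g(g^\pi)^\omega\rangle=\langle(g^\pi)^\omega\rangle=\langle v^\omega\rangle.$$

**The ring.** Put
$$M=|H|!,\qquad m=|E^E|!,\qquad l=2m|E|,$$
where $E^E$ is the set of maps from $E$ to itself. The $M$-th iterate of any map $H\to H$ is idempotent.

Indices are now taken modulo $2m$. Let $s_i$ be the tree that is blank except at its root, which carries $+$ if $0\le i<m$ and $-$ if $m\le i<2m$. Define $t_0,\dots,t_{2m-1}$ by
$$V_i=Z(t_{i+1}t_{i+2}\cdots t_{i+l}),\qquad C_i(y)=\mathrm{comb}(V_i\,y\,V_i^\omega),\qquad t_i=C_i^M(s_i).$$
Here $V_i$ is a finite word whose letters are trees. On the right-hand sides, the unknowns occur strictly below the root. The system therefore has a unique solution.

The trees $t_i$ are regular, since they are assembled from finitely many ultimately periodic combs and the trees $s_i$. Their signed nodes are the roots of copies of the $s_j$, so these nodes form an antichain. The tree $t_0$ contains both signs.

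Since $\bar s_i=s_{i+m}$, the families $(\bar t_i)_i$ and $(t_{i+m})_i$ solve the same system. By uniqueness, $\bar t_0=t_m$. Let $c_i$ be the type of $t_i$. It remains to prove that $c_0=c_m$.

**The types.** Define
$$f_i=\delta_{c_{i+l}}\circ\cdots\circ\delta_{c_{i+1}}\in E^E.$$
Evaluating $f_i(e)$ takes $|E|$ turns around the ring. The value never increases, and it decreases strictly fewer than $|E|$ times. It is therefore constant during some whole turn, and from then on it is fixed by every $\delta_{c_j}$. Thus
$$\delta_{c_j}\circ f_i=f_i\quad\text{for all }i,j,\tag{3}$$
and consequently
$$f_{i-1}=\delta_{c_{i+l}}\circ f_{i-1}=f_i\circ\delta_{c_i}.\tag{4}$$

Let $e_i=f_i(1)$. By (1), this is the image under $h$ of the word of types of $V_i$. So $e_i\ne1$, and $C_i$ acts on types as $F_{e_i}$. Hence $c_i$ is in the image of the idempotent map $F_{e_i}^M$, which therefore fixes it. By (3) and (2), $F_{e_i}(c_i)=[e_i]$. It follows that
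$$c_i=F_{e_i}^M(c_i)=F_{e_i}^{M-1}([e_i]).\tag{5}$$
The sign of $s_i$ does not appear in this expression.

Put $\Phi(e)=F_e^{M-1}([e])$ for $e\ne1$, with $\Phi(1)$ arbitrary. Define $\Psi:E^E\to E^E$ by
$$\Psi(f)=f\circ\delta_{\Phi(f(1))}.$$
By (4) and (5), $f_{i-1}=\Psi(f_i)$ for every $i$. As the indices are cyclic, each $f_i$ lies on a cycle of $\Psi$. The length of that cycle divides $m$. Hence $f_0=\Psi^m(f_m)=f_m$, and (5) gives $c_0=c_m$.

The sets of nodes labelled $+$ and $-$ in $t_0$ are the required $A$ and $B$. ∎

**Corollary 11.** *There is no MSO formula $\varphi$ such that, for all distinct $X,Y\subseteq\{0,1\}^*$, exactly one of $\varphi(X,Y)$ and $\varphi(Y,X)$ holds.*

The Gurevich–Shelah theorem follows. Given a definable choice function, one could prefer whichever of $X$ and $Y$ contains the chosen element of their symmetric difference.

Rabinovich [19] proved that MSO-definable relations with finite cross-sections can be uniformised. There is no conflict: his uniformiser would receive $X$ and $Y$ in order, whereas the choice in Corollary 11 must not depend on that order.

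## 5 Inexpressivity

Throughout this section, there are at least two actions $a_0,a_1$. The actions and a further proposition $p$ are hidden, as in [9].

Let $\theta$ be the $\mathrm{MSO}^\sim$ sentence that says:

> If $x\sim y$ both satisfy $p$, then every descendant of $x$ satisfying $p$ is indistinguishable from some descendant of $y$ satisfying $p$.

The observation words of the $p$-descendants of $x$ depend only on $\mathrm{obs}(x)$ and the bisimilarity class of $x$. Bisimilar trees realise the same pairs of an observation word and a class. So $\theta$ is bisimulation invariant on all trees.

**Theorem 12.** *Let $R=(P,b)$ be a regime with $P_2$ uncountable.*

1. *No $L_\mu^K$ sentence is equivalent to $\theta$ on the regular trees of $\mathsf{Hist}(R)$.*
2. *No $L_\mu^K$ sentence is equivalent to $\langle\!\langle a\rangle\!\rangle Fp$ on the regular arenas of $\mathsf{Bis}(R)$.*
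3. *If $P_3$ is uncountable, part 2 also holds for $\mathsf{Hist}(R)$.*

We begin with a form of the cut-and-paste step of [9]. Fix a word $w=w_1\cdots w_d$ with $d\ge3$, and a finite family $\mathcal F$ of trees whose roots have observation $w_d$. Regard $\mathcal F$ as a forest in which $\sim$ relates nodes with the same observation word. Two members of $\mathcal F$ are *twins* for a jumping automaton if, in this forest, Eve wins from their roots in the same states.

A *broom* over $\mathcal F$ is a tree of the following form.

- It starts with a path of $d-2$ nodes, with observations $w_1,\dots,w_{d-2}$ and without $p$.
- The last node of the path has finitely many children, the *middle nodes*, with observation $w_{d-1}$. They may or may not satisfy $p$.
- The subtrees below each middle node are copies of the members of a nonempty subfamily of $\mathcal F$. Every member of $\mathcal F$ occurs below some middle node.

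The middle nodes and the non-root nodes of the initial path carry $a_0$. Hidden propositions that we do not mention are false. We describe a middle node by its value of $p$ and its subfamily, as in $[\neg p:s,s']$. We describe a broom by its set of middle nodes.

**Lemma 13.** *Let $s,s'$ be twins for $\mathcal A$. If the descriptions of two brooms become equal when $s$ and $s'$ are identified, then $\mathcal A$ accepts both or neither.*

*Proof.* The part of a broom below its middle nodes is closed under moves and jumps. Every member of $\mathcal F$ occurs in it, so its natural map onto $\mathcal F$ is a bisimulation for both relations. The winner from the root of a copy, in any state, is therefore the same as in $\mathcal F$.

Stop the acceptance game when it first reaches such a root, and award it to that winner. This does not change the winner of the whole game, since the parity condition ignores finite prefixes.

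Now relate the nodes of equal depth on the two initial paths. Also relate the middle nodes, and the roots of copies, that agree after $s$ and $s'$ are identified. This induces a bisimulation of the stopped games. Related terminal positions have the same winner because $s$ and $s'$ are twins. ∎

*Proof of Theorem 12.* Take $u,v_0,v_1$ from Lemma 3, with $k=2$ for parts 1 and 2 and $k=3$ for part 3. All letters of $v_0$ and $v_1$ have bound at least $k$. Let $w=uv_0v_0v_0$. Let $\eta:\{0,1\}^*\to O^*$ be the morphism with $\eta(i)=v_i$. It is injective, because $v_0$ and $v_1$ begin differently.

For $A\subseteq\{0,1\}^*$, define a tree $s_A$ whose nodes are the prefixes of words in $\{v_0,v_1\}^*$.

- The observation of a node $z$ is the last letter of $wz$.
- The proposition $p$ holds exactly on $\eta(A)$.
- A node carries $a_1$ if it is some $\eta(x)$ followed by the first letter of $v_1$. Otherwise it carries $a_0$.

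Thus at $\eta(x)$ the agent chooses between going to $\eta(x0)$ and going to $\eta(x1)$. Elsewhere she has one action.

Let $\mathcal A$ be any jumping automaton. The forest formed by $s_A$ and $s_B$, with $\sim$, is interpretable in finitely many copies of the binary tree with parameters $A,B$. A node is given by a word $x$, a proper prefix of $v_0$ or $v_1$, and one of the two sides. So for each state $q$ there is an MSO formula $\varphi_q(A,B)$ saying that Eve wins from the root of $s_A$ in state $q$. By symmetry, $\varphi_q(B,A)$ says the same of $s_B$.

Apply Theorem 10 to these formulas. For the resulting sets $A,B$, the trees $s_A$ and $s_B$ are twins. Consider the brooms
$$\begin{aligned}
T_1&=\{[p:s_A,s_B]\}, & T_2&=\{[p:s_A],\ [p:s_B]\},\\
T_3&=\{[\neg p:s_A],\ [p:s_B]\},\qquad & T_4&=\{[\neg p:s_A,s_B],\ [p:s_B]\}.
\end{aligned}$$
By Lemma 13, $\mathcal A$ distinguishes neither $T_1$ from $T_2$ nor $T_3$ from $T_4$.

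All four are regular arenas, and their branches are observed in $w\{v_0,v_1\}^\omega\subseteq P$. Their information sets are singletons on the initial path. The remaining information sets have at most two nodes in $T_1,T_2,T_3$. In $T_4$ they have at most three nodes and at most two bisimilarity classes. So the trees belong to the required classes.

In $T_1$, no information set contains two nodes satisfying $p$, because $A\cap B=\emptyset$. Hence $T_1\models\theta$. In $T_2$, the two middle nodes violate $\theta$, because $A$ is nonempty and disjoint from $B$.

In $T_3$, the agent ensures $Fp$ by steering towards $\eta(x)$ for some $x\in A$. The outcome through $s_B$ has already met $p$ at its middle node.

In $T_4$, a strategy follows the same branch of $\{0,1\}^*$ in both subtrees of the middle node without $p$. To ensure $Fp$, this branch would have to meet both $A$ and $B$. That is impossible, since they are disjoint and their union is an antichain.

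Thus $\mathcal A$ defines neither property on the classes in question. Theorem 1 transfers this to $L_\mu^K$. ∎

The same arenas work for an agent who observes exactly her own actions: let $u$ be the single letter $\emptyset$, and let $v_i$ be the single letter $\{a_i\}$.

Theorems 4 and 12, with Lemma 3, give the dichotomy.

**Corollary 14.** *Under the assumptions of this section, the following are equivalent for every regime $R=(P,b)$, and it is decidable whether they hold.*

1. *$P_2$ is countable.*
2. *On $\mathsf{Hist}(R)$, $L_\mu^K$ is the bisimulation-invariant fragment of $\mathrm{MSO}^\sim$.*
3. *On the arenas of $\mathsf{Bis}(R)$, $L_\mu^K$ subsumes $\mathrm{ATL}_i^*$.*
4. *On the regular arenas of $\mathsf{Bis}(R)$, $L_\mu^K$ expresses $\langle\!\langle a\rangle\!\rangle Fp$.*

For strategic ability we can also drop the finiteness of the bounds. The inexpressibility theorem of [9] then corresponds to a single observation with bound $\infty$.

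**Theorem 15.** *Keep the assumptions of this section, but allow $b$ to take the value $\infty$. Each of conditions 3 and 4 of Corollary 14 holds if and only if $P_2$ is countable and there is an $\ell$ such that no sequence in $P$ has more than $\ell$ consecutive letters of bound $\infty$.*

*Proof.* Suppose that $P_2$ is countable and that $\ell$ exists. Let $n_0\ge1$ be at least every finite bound, and put $n_{j+1}=2^{|AP|+|O|n_j}$.

The bisimilarity class of a node is determined by its label and the classes of its children. By induction on $j$, if every path from $I_w$ meets a finite bound within $j$ steps, then $I_w$ has at most $n_j$ classes. So every information set has at most $n_\ell$ classes. Theorem 4, applied to the bounds $\min(b,n_\ell)$, gives condition 3 and hence condition 4.

If $P_2$ is uncountable, the proof of Theorem 12 applies unchanged and refutes condition 4.

If $\ell$ does not exist, we use the pigeonhole argument of [9]. Let $\mathcal A$ have fewer than $N$ states. As $P$ is ω-regular, there are an ultimately periodic $\alpha\in P$ and a position $d\ge3$ such that $\alpha_{d-1},\dots,\alpha_{d+N}$ have bound $\infty$.

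For $x\in\{0,1\}^N$, let $s_x$ be the complete binary tree of height $N$, continued below each leaf by a single path. Right children carry $a_1$ and all other nodes carry $a_0$. Nodes at depth $j$ have observation $\alpha_{d+j}$, and $p$ holds only at $x$.

The family $\mathcal F$ of these $2^N$ trees contains twins $s_x,s_y$ with $x\ne y$. With $w=\alpha_1\cdots\alpha_d$, consider the brooms
$$\{[\neg p:s_x],\ [p:\mathcal F]\}\qquad\text{and}\qquad\{[\neg p:s_x,s_y],\ [p:\mathcal F]\}.$$
They are regular arenas of $\mathsf{Bis}(R)$, because after position $d+N$ all nodes of a level are bisimilar. Only the first satisfies $\langle\!\langle a\rangle\!\rangle Fp$. By Lemma 13, $\mathcal A$ does not distinguish them. ∎

## 6 Conclusions

Perfect recall does not by itself destroy the expressive completeness of the epistemic μ-calculus, and bounding the information sets does not by itself restore it. For one synchronous agent in a regime with finite bounds, with the actions and a proposition hidden, completeness depends on whether lasting uncertainty is confined to countably many observation sequences. If it is, finitely many formulas name the agent's alternatives. If it is not, every jumping automaton confuses some two of them.

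Several questions remain. When the bounds count histories, we have not classified $\mathrm{ATL}_i^*$ for the regimes with $P_2$ uncountable and $P_3$ countable. Our translations depend on the bounds, as they must by [9], and we have not estimated their optimal size. We also leave open asynchronous perfect recall, and sets of observation sequences that are not ω-regular.

## A Proof of Lemma 3

The automaton $\mathcal D$ accepts when the least priority seen infinitely often is even. Call a letter $o$ *good* at a state $d$ if some loop at $d$ begins with $o$, uses only letters of bound at least $k$, and has even least priority. This is decidable by graph search.

Suppose that a reachable state has two good letters. Let $u$ lead to it, and let $v_0,v_1$ be the two loops. On any infinite concatenation of these loops, the least recurring priority is the least priority of one of them, so it is even. Hence $u\{v_0,v_1\}^\omega\subseteq P_k$. This set is uncountable because $v_0$ and $v_1$ begin differently.

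Otherwise, let $\mathrm{next}(d)$ be the good letter at $d$ when there is exactly one, and arbitrary in the other cases. Let $\alpha\in P_k$. From some point on, $\alpha$ uses only letters of bound at least $k$, and its run visits only recurring states. From any later position, the run goes on to visit its least recurring priority and then returns to the current state. The next letter of $\alpha$ is therefore good, and so it is the letter given by $\mathrm{next}$. Each $\alpha\in P_k$ is thus determined by a finite prefix, and $P_k$ is countable. ∎

## B Proof of Lemma 7

Take a jumping automaton $\mathcal A$ for $\varphi$. Build an automaton $\mathcal A'$ with states $(q,d)$, where $q$ is a state of $\mathcal A$ and $d$ is the state of $\mathcal D$ *before* it reads the current observation. The initial state is the pair of initial states, and the priority of $(q,d)$ is that of $q$.

At a node with label $\lambda$, the automaton computes the successor $d'$ of $d$ on $\lambda\cap Obs$. It then applies the transition of $\mathcal A$ for the label $\lambda\cup\{d'\}$. Moves to children carry $d'$, and jumps carry $d$.

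Jumps preserve the observation word, so the second component is always correct. The reachable parts of the games of $\mathcal A'$ on $t$ and of $\mathcal A$ on $t^{\mathcal D}$ are therefore isomorphic. Theorem 1 turns $\mathcal A'$ into $\varphi'$. ∎
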